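\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\pr}{p^{\rm r}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Real eigenvalue probabilities]{Real eigenvalue probabilities for the real spherical ensemble and for isotropic matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pr_{N,M}$ be the probability that $AB^{-1}$ has $M$ real eigenvalues, where $A,B$ are real $N\times N$ random matrices and $M$ has the parity of $N$. For independent standard Gaussian $A,B$ and $M/N$ fixed, Forrester derived the leading form of $\log \pr_{N,M}$ from an electrostatics hypothesis. We prove his formula, and for $M/N$ in compact subsets of $(0,1)$ extend it to a complete expansion in powers of $1/N^2$. For the same ensemble we determine $\pr_{N,M}$ up to a factor $1+{\rm o}(1)$ for all $M$. We then drop the Gaussian assumption and require only that $A+iB$ be invertible, with a bi-unitarily invariant law. The distribution of the number of real eigenvalues is found exactly, in terms of the spherical functions of ${\rm GL}_N(\mathbb C)$. When the singular values of $A+iB$ are deterministic, are bounded away from $0$ and $\infty$, and have a non-degenerate limiting distribution, we deduce that the large deviation rate at $M/N\to\alpha$ is a difference of two Harish-Chandra--Itzykson--Zuber free energies, and is of exact order $\alpha^3$.
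\end{abstract}

\maketitle

\section{Introduction}
The non-real eigenvalues of a real $N \times N$ matrix come in conjugate pairs, so the number $R$ of real eigenvalues has the parity of $N$. For a random matrix we write $\pr_{N,M}$ for the probability that $R=M$, and always take $0\le M\le N$ with $N-M$ even. The first model to be analysed was that of independent standard Gaussian entries (GinOE). There the mean of $R$ grows like $\sqrt{2N/\pi}$ \cite{EKS94}, while $\pr_{N,N}=2^{-N(N-1)/4}$ \cite{Ed97}. Later developments, and the other known solvable models, are reviewed in \cite{BF25}.

One of these models is the real spherical ensemble of matrices $AB^{-1}$, with $A,B$ independent GinOE matrices. The mean of $R$ was computed in \cite{EKS94}. Forrester and Mays \cite{FM11} found a product formula for the generating function of $R$, and deduced a local central limit theorem. The eigenvalues in question are those of the pencil $A-xB$, and this leads to an application. A generic real $N\times N\times 2$ tensor with slices $A,B$ has rank $N$ if $R=N$, and rank $N+1$ otherwise \cite{tB91}. For Gaussian slices the two probabilities were evaluated in \cite{BF11}.

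Atypical values of $R$ have been studied mostly for GinOE and its elliptic deformation. The case of very few real eigenvalues is treated in \cite{K+16,BMS25}, that of $N-M$ fixed in \cite{ABL25}, and that of $M$ proportional to $\sqrt N$, at leading exponential order, in \cite{BJLS25}. For GinOE with $M$ proportional to $N$, the limit of $N^{-2}\log\pr_{N,M}$ was expressed in \cite{GPTW16} through a constrained electrostatics problem. Forrester \cite[Prop.~1]{Fo25} took the analogous statement for the spherical ensemble as a hypothesis and computed the energy. Conditional on that hypothesis he obtained, for fixed $\alpha=M/N\in(0,1]$,
\begin{equation}\label{E}
\begin{gathered}
\log \pr_{N,M}\sim -N^2E_\alpha,\\
E_\alpha=\tfrac18\Big((1+\alpha)^2\log(1+\alpha)-(1-\alpha)^2\log(1-\alpha)-2\alpha\Big).
\end{gathered}
\end{equation}
He also gave the leading form of $\log\pr_{N,M}$ for $M$ proportional to $\sqrt N$ and for $M=0$. We know of no earlier proof of (\ref{E}) for $\alpha<1$.

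This paper has two aims. The first is to remove the hypothesis from (\ref{E}) and to find the terms that follow it. Set
$$
K=\frac{N-M}2,\qquad L=\frac{N+M}2,\qquad q=\frac KL=\frac{1-\alpha}{1+\alpha},\qquad (q;q)_\infty=\prod_{k\ge1}(1-q^k),
$$
and let $G$ denote the Barnes $G$-function.

\begin{prop}\label{P1}
Consider the real spherical ensemble, and let $N\to\infty$.

{\rm (a)} There are functions $c_j$, analytic on $(0,1)$, such that for each $\ell\ge1$, uniformly for $\alpha=M/N$ in compact subsets of $(0,1)$,
\begin{equation}\label{P1a}
\log \pr_{N,M}=-N^2E_\alpha-\frac{\alpha+\log q}{12}-\log(q;q)_\infty+\sum_{j=1}^{\ell-1}\frac{c_j(\alpha)}{N^{2j}}+{\rm O}(N^{-2\ell}).
\end{equation}

{\rm (b)} For any sequence $M\le N$ with $M/N^{3/5}\to\infty$,
\begin{equation}\label{P1b}
\pr_{N,M}\sim \frac{P_{N,M}}{(q;q)_\infty},\qquad P_{N,M}:=\Gamma\Big(\frac{N+1}2\Big)^M\frac{G(K+1)}{G(L+1)}.
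\end{equation}
\end{prop}

The proof gives a rule for computing each $c_j$, and $c_1$ is displayed in (\ref{c1}). Proposition \ref{P5} below is the counterpart of (\ref{P1b}) for $M={\rm o}(N^{2/3})$. The two ranges overlap, so $\pr_{N,M}$ is determined up to a factor $1+{\rm o}(1)$ for every $M$.

The second aim is to remove the Gaussian assumption. Call a random matrix $Z\in{\rm GL}_N(\mathbb C)$ \emph{isotropic} if $UZV$ has the law of $Z$ for all unitary $U,V$. Write $Z=A+iB$ with $A,B$ real, and let $R$ count the real eigenvalues of $AB^{-1}$. The real spherical ensemble is the case in which $Z$ is a complex Ginibre matrix. In general the singular values of $Z$ may have any distribution, and $A,B$ are dependent. The law of $R$ can nevertheless be computed.

We take $N\ge2$ and use throughout the notation
$$
n=\lfloor N/2\rfloor,\qquad \epsilon=N-2n,\qquad \rho_j=\frac{N+1}2-j\ \ (1\le j\le N),\qquad S=\{\rho_1,\dots,\rho_n\}.
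$$
For $T\subset S$, let $\rho^T$ be the vector $\rho$ with the entries $\pm s$, $s\in T$, replaced by $0$. Let $e^{\lambda_1},\dots,e^{\lambda_N}$ be the eigenvalues of $Z^\dagger Z$. The Harish-Chandra--Itzykson--Zuber (HCIZ) integral and the spherical function are
\begin{equation}\label{sph}
\mathcal I(s,\lambda)=\int_{U(N)}e^{\Tr(\diag(s)U\diag(\lambda)U^\dagger)}\,dU,\qquad \varphi_s(Z)=\frac{\mathcal I(s,\lambda)}{\mathcal I(\rho,\lambda)},
\end{equation}
where $s\in\mathbb R^N$ and $dU$ is normalised Haar measure.

\begin{prop}\label{P2}
Let $Z=A+iB$ be isotropic. Then $B$ is almost surely invertible, and
\begin{equation}\label{P2a}
\langle \xi^R\rangle=\xi^\epsilon\sum_{T\subset S}(\xi^2-1)^{|T|}\,\langle\varphi_{\rho^T}(Z)\rangle.
\end{equation}
In particular,
\begin{equation}\label{P2b}
\pr_{N,N}=\bigg\langle\prod_{1\le j<k\le N}\frac{(\lambda_j-\lambda_k)/2}{\sinh((\lambda_j-\lambda_k)/2)}\bigg\rangle .
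\end{equation}
\end{prop}

To state the corresponding extension of (\ref{E}) we recall a theorem of Guionnet and Zeitouni \cite{GZ02}. Suppose $x,\lambda\in\mathbb R^N$ have entries bounded uniformly in $N$, and empirical measures converging weakly to $\sigma,\nu$. Then $N^{-2}\log\mathcal I(Nx,\lambda)$ converges to a limit $I(\sigma,\nu)$ depending only on $\sigma$ and $\nu$. Introduce the probability measures
$$
\sigma_\alpha(dx)=\alpha\,\delta_0(dx)+\mathbf 1_{\alpha/2<|x|<1/2}\,dx,\qquad 0\le\alpha\le1 .
$$

\begin{prop}\label{P3}
Let $Z=U\diag(e^{\lambda_1/2},\dots,e^{\lambda_N/2})V$ with $U,V$ independent Haar unitary matrices. Suppose that the $\lambda_j$ are deterministic, that $|\lambda_j|\le\Lambda$ with $\Lambda$ independent of $N$, and that their empirical measure converges weakly to a measure $\nu$ which is not a point mass. If $M/N\to\alpha\in[0,1]$, then
\begin{equation}\label{P3a}
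\lim_{N\to\infty}\Big(-\frac1{N^2}\log\pr_{N,M}\Big)=E_\alpha[\nu]:=I(\sigma_0,\nu)-I(\sigma_\alpha,\nu).
\end{equation}
Moreover $c\,\alpha^3\le E_\alpha[\nu]\le C\alpha^3$, with $c,C>0$ depending only on $\nu$ and $\Lambda$.
\end{prop}

The charge configuration of \cite{Fo25} lies on a sphere of radius $1/2$, and consists of two uniformly charged polar caps and a charge $\alpha$ on the equator. Its height coordinate has distribution $\sigma_\alpha$. So the same configuration appears for all the pencils of Proposition \ref{P3}, as does the cubic vanishing of the rate observed in \cite[Remark 1]{Fo25}.

Proposition \ref{P1}(a) is proved in Section \ref{S2}. Section \ref{S3} treats $M={\rm o}(N)$ and completes the proof of part (b). Propositions \ref{P2} and \ref{P3} are proved in Sections \ref{S4} and \ref{S5}, which do not rely on the results of the two sections before them.

\section{A sum over partitions and proof of Proposition \ref{P1}(a)}\label{S2}
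\subsection{The product formula}
Put $a=(N+1)/2$. For $|s|<a$ define
\begin{equation}\label{f}
f(s)=\log\frac{\Gamma(a+s)\Gamma(a-s)}{\Gamma(a)^2}=\sum_{r\ge1}\zeta(2r,a)\frac{s^{2r}}r,
\end{equation}
where $\zeta(\cdot,a)$ is the Hurwitz zeta function. Thus $f$ is even, is increasing for $s>0$, and satisfies $f(s)\ge s^2/a$. For the real spherical ensemble
\begin{equation}\label{prod}
\langle\xi^R\rangle=\xi^\epsilon\prod_{s\in S}\Big(1+(\xi^2-1)e^{-f(s)}\Big).
\end{equation}
This is the formula of \cite{FM11}; for $N$ even it is \cite[Eq.~(3.6)]{Fo25} simplified by the duplication formula. We recover it for both parities in \S\ref{S4.4}. It says that $(R-\epsilon)/2$ is distributed as a sum of independent Bernoulli variables. With $M=2m+\epsilon$ and $w(s)=1/(e^{f(s)}-1)$ it gives
\begin{equation}\label{em}
\pr_{N,M}=\prod_{s\in S}(1-e^{-f(s)})\sum_{T\subset S,\,|T|=m}\ \prod_{s\in T}w(s).
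\end{equation}

\subsection{Expansion about the largest term}
The largest term in (\ref{em}) comes from the $m$ smallest elements of $S$. As for free fermions, the other terms are labelled by partitions. Let $c=j-i$ denote the content of the box $(i,j)$ of a partition $\kappa$, and define
$$
W_\kappa(z)=\prod_{(i,j)\in\kappa}\frac{q-cz}{1+cz},\qquad A_r(q)=\sum_\kappa\,[z^{2r}]\,W_\kappa(z).
$$
Here the sum is over all partitions and $[z^{2r}]$ extracts a Taylor coefficient. In particular $A_0(q)=1/(q;q)_\infty$.

\begin{prop}\label{P4}
The series $A_r(q)$ converge locally uniformly for $|q|<1$. For the real spherical ensemble and fixed $\delta>0$, $\ell\ge1$, uniformly for $\delta N\le M\le N$,
\begin{equation}\label{P4a}
\pr_{N,M}=P_{N,M}\bigg(\sum_{r=0}^{\ell-1}\frac{A_r(q)}{L^{2r}}+{\rm O}(N^{-2\ell})\bigg).
\end{equation}
\end{prop}

\begin{proof}
The sets in (\ref{em}) are $T=\{(M+1)/2-i+\kappa_i\}_{i=1}^m$, where $\kappa$ has at most $m$ rows and at most $K$ columns. Adding a box of content $c$ moves one element of $T$ from $x-\frac12$ to $x+\frac12$, where $x=M/2+c$. Also
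\begin{equation}\label{ground}
\prod_{s\in S,\,s<M/2}e^{-f(s)}=\frac{\Gamma(a)^M}{\prod_{j=K+1}^{L}\Gamma(j)}=P_{N,M}.
\end{equation}
Therefore
\begin{equation}\label{ks}
\pr_{N,M}=P_{N,M}\prod_{s\in S,\,s>M/2}(1-e^{-f(s)})\ \sum_\kappa\prod_{(i,j)\in\kappa}\frac{w(x+\frac12)}{w(x-\frac12)},
\end{equation}
and the recurrence for the gamma function shows that
\begin{equation}\label{ratio}
\frac{w(x+\frac12)}{w(x-\frac12)}=\frac{N/2-x}{N/2+x}\cdot\frac{1-e^{-f(x-1/2)}}{1-e^{-f(x+1/2)}}\le e^{-4x/N}.
\end{equation}
A column of $\kappa$ has length at most $M/2$, so the mean of $x$ over it is at least $M/4$. The term $\kappa$ of the sum in (\ref{ks}) is thus at most $e^{-\delta|\kappa|}$. There are $e^{{\rm O}(\sqrt k)}$ partitions of $k$, so the terms with $|\kappa|>\sqrt N$ contribute less than any power of $1/N$.

For $|\kappa|\le\sqrt N$ the bound $f(s)\ge s^2/a$ shows that the second fraction on the right of (\ref{ratio}) differs from $1$ by an amount exponentially small in $N$. The same holds for the product over $s>M/2$ in (\ref{ks}). The first fraction equals $(K-c)/(L+c)$. Hence
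\begin{equation}\label{ks2}
\pr_{N,M}=P_{N,M}\bigg(\sum_{|\kappa|\le\sqrt N}W_\kappa(1/L)+{\rm O}(N^{-2\ell})\bigg).
\end{equation}
No other restriction on $\kappa$ is needed here. Indeed $\sqrt N<m$ for large $N$, and a partition with more than $K$ columns has a box with $c=K$, whose factor vanishes.

Given $q_0<1$, choose $\gamma\in(0,1)$ with $\theta:=(q_0+\gamma)/(1-\gamma)<1$. For $|q|\le q_0$ and $|z|\le\gamma/|\kappa|$ we have $|W_\kappa(z)|\le\theta^{|\kappa|}$. By Cauchy's estimate,
$$
\big|[z^r]W_\kappa(z)\big|\le(|\kappa|/\gamma)^r\,\theta^{|\kappa|}.
$$
This proves the convergence of the $A_r$. It also shows that in (\ref{ks2}) we may replace $W_\kappa(1/L)$ by its Taylor polynomial of degree $2\ell-1$, with the summable error ${\rm O}((|\kappa|/L)^{2\ell}\theta^{|\kappa|})$, and then extend the sum to all $\kappa$. Transposing $\kappa$ changes $W_\kappa(z)$ into $W_\kappa(-z)$, so the odd powers of $1/L$ cancel.
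\end{proof}

To deduce Proposition \ref{P1}(a) we use the classical expansions
\begin{align*}
\log\Gamma(x+\tfrac12)&\sim x\log x-x+\tfrac12\log2\pi-\frac1{24x}+\frac7{2880x^3}-\cdots,\\
\log G(x+1)&\sim\Big(\frac{x^2}2-\frac1{12}\Big)\log x-\frac{3x^2}4+\frac x2\log2\pi+\zeta'(-1)-\frac1{240x^2}+\cdots,
\end{align*}
which continue in odd and even powers of $1/x$ respectively. Since $L-K=M$ and $L^2-K^2=NM$, they give
$$
\log P_{N,M}\sim-N^2E_\alpha-\frac{\alpha+\log q}{12}+\frac1{N^2}\Big(\frac{7\alpha}{360}-\frac{\alpha}{15(1-\alpha^2)^2}\Big)+\cdots .
$$
This expansion is in even powers of $1/N$, and is uniform on compact subsets of $(0,1)$. Combining it with the logarithm of (\ref{P4a}) proves (\ref{P1a}). \hfill$\square$

\begin{remark}\label{R1}
Write $C_r=\sum_{(i,j)\in\kappa}c^r$ and $\langle X\rangle_q=(q;q)_\infty\sum_\kappa X(\kappa)q^{|\kappa|}$. From
$$
W_\kappa(z)=q^{|\kappa|}\exp\Big(-\sum_{r\ge1}\big(q^{-r}-(-1)^r\big)C_r\frac{z^r}r\Big)
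$$
we read off
\begin{equation}\label{c1}
c_1(\alpha)=\frac{7\alpha}{360}+\frac1{(1-\alpha^2)^2}\Big(8\langle C_1^2-\alpha C_2\rangle_q-\frac\alpha{15}\Big).
\end{equation}
By the theorem of Bloch and Okounkov \cite{BO00}, the average $\langle\cdot\rangle_q$ of a polynomial in the $C_r$ is a polynomial in the Eisenstein series of weights $2,4,6$. Each $c_j$ is therefore such a polynomial, with coefficients rational in $\alpha$.
\end{remark}

\subsection{A numerical comparison}
The exact value $\log\pr_{60,30}=-37.87335\ldots$ is recorded in \cite[\S2.3]{Fo25}, where it is compared with the leading term $-38.5125$. Here $q=1/3$. Including the term of order one in (\ref{P1a}) gives $-37.8830$, and including (\ref{c1}) as well gives $-37.8725$.

\section{Intermediate deviations and a fixed number of real eigenvalues}\label{S3}
\subsection{The generating function}
We continue with the real spherical ensemble. Put $h=\sqrt{2/N}$, $\mu_+=\max(\mu,0)$ and
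$$
g_\mu(y)=\log\big(1+(e^\mu-1)e^{-y}\big),\qquad \psi(\mu)=\int_0^\infty g_\mu(t^2)\,dt .
$$
Up to a change of scale, $\psi$ is the function that appears in \cite[Prop.~3]{Fo25} and \cite{BJLS25}. With $\vartheta=e^\mu/(e^{t^2}-1+e^\mu)\in(0,1]$, its first three derivatives are the integrals over $t>0$ of $\vartheta$, $\vartheta(1-\vartheta)$ and $\vartheta(1-\vartheta)(1-2\vartheta)$. In particular $\psi''>0$ and $|\psi'''|\le\psi''$. Rescaling $t$ by $e^{\mu/2}$ and using dominated convergence gives
\begin{equation}\label{psi-}
\psi(\mu)-\psi(-\infty)\sim\pi e^{\mu/2},\quad \psi'(\mu)\sim\tfrac\pi2e^{\mu/2},\quad\psi''(\mu)\sim\tfrac\pi4e^{\mu/2}\qquad(\mu\to-\infty),
\end{equation}
where $\psi(-\infty)=-\frac12\sqrt\pi\,\zeta(3/2)$. Using $t^2-\mu$ as the variable gives
\begin{equation}\label{psi+}
\psi'(\mu)=\mu^{1/2}+{\rm O}(\mu^{-1/2}),\qquad\psi''(\mu)\sim\tfrac12\mu^{-1/2}\qquad(\mu\to\infty).
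\end{equation}

By (\ref{prod}), for either parity of $N$,
$$
F_N(\mu):=\log\langle e^{\mu R/2}\rangle=\frac12\sum_{j=1}^Ng_\mu(f(\rho_j)).
$$
We estimate this sum for $\mu_+={\rm o}(N)$. Choose $s_*\in[N/4,N/3]$ with $s_*-N/2$ an integer, and set $y_*=f(s_*)\asymp N$. For $0<s\le s_*$ the series (\ref{f}) gives
$$
f(s)=\frac{2s^2}N+\frac{4s^4}{3N^3}+{\rm O}\Big(\frac{s^2}{N^3}+\frac{s^6}{N^5}\Big),
$$
together with the differentiated form of this estimate, and $f'\asymp s/N$, $f''\asymp1/N$, $f'''={\rm O}(s/N^3)$. The inverse function $\tau=f^{-1}$ therefore satisfies, for $0<y\le y_*$,
\begin{equation}\label{tau}
\begin{gathered}
\tau'(y)=\frac1{2h\sqrt y}\Big(1-\frac y{2N}+{\rm O}\Big(\frac{1+y^2}{N^2}\Big)\Big),\\
\tau''(y)={\rm O}(h^{-1}y^{-3/2}),\qquad \tau'''(y)={\rm O}(h^{-1}y^{-5/2}).
\end{gathered}
\end{equation}

The terms of $F_N$ with $|\rho_j|>s_*$ are exponentially small in $N$. The others form a midpoint sum on $[-s_*,s_*]$. The error in replacing this sum by an integral is at most a constant times
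$$
\int_0^{s_*}|(g_\mu\circ f)''|\,ds\le Ch\int_0^\infty\big(y^{1/2}|g_\mu''(y)|+y^{-1/2}|g_\mu'(y)|\big)\,dy .
$$
For $\mu\le0$ we have $|g_\mu'|\le(e^y-1+e^\mu)^{-1}$ and $|g_\mu''|\le e^y(e^y-1+e^\mu)^{-2}$, so the last integral is ${\rm O}(e^{-\mu/2})$. For $\mu\ge0$ we have $|g_\mu'|\le\min(1,e^{\mu-y})$ and $|g_\mu''|\le e^{-|y-\mu|}$, so it is ${\rm O}(\sqrt{1+\mu})$. Thus
\begin{equation}\label{FA}
F_N(\mu)=\int_0^{y_*}g_\mu(y)\tau'(y)\,dy+{\rm O}\big(he^{-\mu/2}+h\sqrt{1+\mu_+}\big).
\end{equation}
Next, $g_\mu(y)=(\mu-y)_++{\rm O}(e^{-|y-\mu|})$ for $\mu\ge0$, and $|g_\mu(y)|\le|\log(1-e^{-y})|$ for $\mu\le0$. Hence $\int_0^\infty g_\mu(y)\sqrt y\,dy=\frac4{15}\mu_+^{5/2}+{\rm O}(\sqrt{1+\mu_+})$. Substituting (\ref{tau}) in (\ref{FA}) now gives
\begin{equation}\label{FB}
F_N(\mu)=\frac{\psi(\mu)}h-\frac h{30}\mu_+^{5/2}+{\rm O}\big(he^{-\mu/2}+h\sqrt{1+\mu_+}+h^3\mu_+^{7/2}\big).
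\end{equation}

We pass from $F_N$ to $\pr_{N,M}$ by exponential tilting, the probabilistic form of the saddle point method used in \cite{L+19,Fo25}. Suppose that $\mu_0$, $b$ and $v\to\infty$ depend on $N$, and that for each fixed real $t$
\begin{equation}\label{crit}
F_N(\mu)-\mu M/2=b+t^2/2+{\rm o}(1)\qquad\text{at }\mu=\mu_0+t/\sqrt v .
\end{equation}
Then
\begin{equation}\label{crit2}
\pr_{N,M}\sim e^b/\sqrt{2\pi v}.
\end{equation}
To see this, reweight the law of $R$ by $e^{\mu_0R/2}$. Under the new law $(R-\epsilon)/2$ is still a sum of independent Bernoulli variables. By (\ref{crit}) the moment generating function of $(R-M)/(2\sqrt v)$ tends to $e^{t^2/2}$, so $(R-M)/2$ has mean ${\rm o}(\sqrt v)$ and variance asymptotic to $v$. Sums of independent Bernoulli variables with diverging variance obey the local central limit theorem \cite{Be73}. The new probability of $R=M$ is therefore asymptotic to $(2\pi v)^{-1/2}$, which is (\ref{crit2}).

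\subsection{The range $M={\rm o}(N^{2/3})$}

\begin{prop}\label{P5}
Consider the real spherical ensemble. Let $1\le M={\rm o}(N^{2/3})$, and let $\mu_0$ be the unique solution of $\psi'(\mu_0)=M/\sqrt{2N}$. Then
\begin{equation}\label{P5a}
\pr_{N,M}\sim\frac{M^Me^{-M}}{M!}\sqrt{\frac{2\psi'(\mu_0)}{\psi''(\mu_0)}}\,\exp\bigg(\sqrt{\frac N2}\,\psi(\mu_0)-\frac{\mu_0M}2-\frac{M^5}{120N^3}\bigg).
\end{equation}
For fixed $M\ge0$,
\begin{equation}\label{P5b}
\pr_{N,M}\sim\frac2{M!}\Big(\frac{\pi^2N}2\Big)^{M/2}e^{-\sqrt{\pi N/8}\,\zeta(3/2)}.
\end{equation}
\end{prop}

\begin{proof}
By passing to subsequences we may assume that $M\to\infty$ or that $M$ is fixed.

Let $M\to\infty$, and put $v=\psi''(\mu_0)/h$. By (\ref{psi-}) and (\ref{psi+}) we have $v\asymp\min(M,N/M)\to\infty$. For $|\mu-\mu_0|\le1$ the same estimates give $he^{-\mu/2}={\rm O}(h+1/M)$ and $\mu_+=(hM/2)^2+{\rm O}(1)$. So (\ref{FB}) becomes
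$$
F_N(\mu)=\frac{\psi(\mu)}h-\frac{M^5}{120N^3}+{\rm O}\Big(h+\frac1M+\frac MN+\frac{M^3}{N^2}+\frac{M^7}{N^5}\Big),
$$
and the error tends to zero. Since $|\psi'''|\le\psi''$, Taylor's theorem gives (\ref{crit}), with $b$ the exponent in (\ref{P5a}). Now (\ref{crit2}) and Stirling's formula give (\ref{P5a}).

Let $M$ be fixed. Put $\xi=hx/\pi$ and $\Pi_N=(h/\pi)^\epsilon\prod_{s\in S}(1-e^{-f(s)})$. We have $h^2w(s)\le2/s^2$, and $h^2w(s)\to1/s^2$ for fixed $s$. The product expansions of $\cosh$ and $\sinh$ then show that
\begin{equation}\label{cosh}
\frac{\langle\xi^R\rangle}{\Pi_N}=x^\epsilon\prod_{s\in S}\Big(1+\frac{x^2h^2w(s)}{\pi^2}\Big)\longrightarrow\frac{e^x+(-1)^\epsilon e^{-x}}2,
\end{equation}
locally uniformly for $x\in\mathbb C$. For fixed $x>0$, (\ref{FB}) and (\ref{psi-}) give
$$
\log\langle\xi^R\rangle=\psi(-\infty)/h+x+{\rm O}(1/x)+{\rm o}(1),
$$
with an absolute constant in the ${\rm O}$ term. Compare this with (\ref{cosh}), letting first $N\to\infty$ and then $x\to\infty$. The result is $\Pi_N\sim2e^{\psi(-\infty)/h}$. The coefficient of $x^M$ in (\ref{cosh}) now gives (\ref{P5b}). For fixed $M\ge1$, (\ref{psi-}) shows that $e^{\mu_0/2}\sim hM/\pi$ and that the right sides of (\ref{P5a}) and (\ref{P5b}) are asymptotically equal.
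\end{proof}

\subsection{Proof of Proposition \ref{P1}(b)}
If $M/N$ stays away from zero, the claim is (\ref{P4a}) with $\ell=1$. So we may assume that $M={\rm o}(N)$ and $N^3/M^5\to0$. Take
$$
\mu_0=f(M/2)\asymp M^2/N,\qquad v=\tau'(\mu_0)=1/f'(M/2)\asymp N/M .
$$
For $|\mu-\mu_0|\le1$ we have, uniformly in $y\ge0$,
$$
g_\mu(y)=(\mu-y)_++\log(1+e^{-|y-\mu|})+{\rm O}(e^{-\mu}).
$$
Insert this in (\ref{FA}). The middle term is even in $y-\mu$, and its integral over the real line is $\pi^2/6$. As in the Sommerfeld expansion, we apply Taylor's theorem to $\tau'$ on $|y-\mu|\le\mu/2$. The remaining contributions are ${\rm O}(Ne^{-\mu/2})={\rm o}(1)$, so by (\ref{tau})
$$
F_N(\mu)=\int_0^\mu\tau(y)\,dy+\frac{\pi^2}6\tau'(\mu)+{\rm O}(h^{-1}\mu^{-5/2})+{\rm o}(1).
$$
Here $h^{-1}\mu^{-5/2}\asymp v/\mu_0^2\asymp N^3/M^5\to0$. At $\mu=\mu_0+t/\sqrt v$ we also have $\tau'(\mu)=v+{\rm O}(\sqrt v/\mu_0)=v+{\rm o}(1)$. As $\tau(\mu_0)=M/2$, condition (\ref{crit}) holds with
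$$
b=-\int_0^{M/2}f(s)\,ds+\frac{\pi^2v}6=\log P_{N,M}+\frac{\pi^2v}6+{\rm O}(M/N).
$$
The second equality is the midpoint rule on $[-M/2,M/2]$, applied to (\ref{ground}). Hence $\pr_{N,M}\sim P_{N,M}(2\pi v)^{-1/2}e^{\pi^2v/6}$.

Finally write $q=e^{-\beta}$. Then
$$
\beta=f\Big(\frac{M+1}2\Big)-f\Big(\frac{M-1}2\Big)=f'(M/2)\big(1+{\rm O}(N^{-2})\big),
$$
so $1/\beta=v+{\rm o}(1)$. The classical estimate $1/(q;q)_\infty\sim(\beta/2\pi)^{1/2}e^{\pi^2/(6\beta)}$, valid as $\beta\to0^+$, gives (\ref{P1b}). \hfill$\square$

\section{Spherical functions and proof of Proposition \ref{P2}}\label{S4}
\subsection{Preliminaries}
Write $\Delta(x)=\prod_{j<l}(x_j-x_l)$. Let $r_j(Z)$ be the distance from column $j$ of $Z$ to the span of the preceding columns. The HCIZ formula and the Gelfand--Naimark integral \cite{GN57} state respectively that
\begin{equation}\label{GN}
\varphi_s(Z)=\frac{\Delta(\rho)}{\Delta(s)}\,\frac{\det[e^{s_j\lambda_l}]}{\det[e^{\rho_j\lambda_l}]}=\int_{U(N)}\prod_{j=1}^Nr_j(ZV)^{2(s_j-\rho_j)}\,dV .
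\end{equation}
These functions were used by Kieburg and K\"osters \cite{KK16} to study the eigenvalues of an isotropic matrix $Z$ itself. Note that $\varphi_s$ is symmetric in $s$, and that $\varphi_\rho=1$.

Since $\xi^R=\xi^\epsilon(1+(\xi^2-1))^{\lfloor R/2\rfloor}$, formula (\ref{P2a}) is equivalent to
\begin{equation}\label{Bm}
\mathcal B_m:=\bigg\langle\binom{\lfloor R/2\rfloor}m\bigg\rangle=\sum_{T\subset S,\,|T|=m}\langle\varphi_{\rho^T}(Z)\rangle,\qquad 1\le m\le n.
\end{equation}
The case $m=n$ is (\ref{P2b}), because $\det[e^{\rho_j\lambda_l}]=\prod_{j<l}2\sinh((\lambda_j-\lambda_l)/2)$.

Fix $m$, and put $k=2m$ and $d=N-k$. We write $\doteq$ for equality up to a constant factor depending only on $N$ and $m$. \emph{It suffices to prove (\ref{Bm}) with $\doteq$ in place of equality, for isotropic $Z$ having a continuous density $P$ of compact support in ${\rm GL}_N(\mathbb C)$.}

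To justify this, fix $g\in{\rm GL}_N(\mathbb C)$ and let $Z=UgV$ with $U,V$ independent Haar matrices. By the singular value decomposition, some $(U,V)$ makes $Z$ diagonal with distinct phases in $(0,\pi)$. At that point $B$ is invertible and $AB^{-1}$ has simple spectrum. By real analyticity on the connected group $U(N)^2$, the same holds for almost every $(U,V)$. Near such matrices $R$ is constant, so $\mathcal B_m$ is a continuous function of $g$ by dominated convergence. The right side of (\ref{Bm}) is also continuous in $g$, and both sides are bi-unitarily invariant. Proportionality for all $P$ thus implies proportionality for each $g$.

For $g=I$ the matrix $Z\bar Z^{-1}=(AB^{-1}+i)(AB^{-1}-i)^{-1}$ is unitary, so $R=N$. Both sides of (\ref{Bm}) then equal $\binom nm$, and the constant is $1$. Averaging over $g$ gives (\ref{Bm}) for every isotropic $Z$.

\subsection{Two integrals}
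Let $J=(J_1>\dots>J_p)$ consist of entries of $\rho$. Call $J$ symmetric if it equals $-J$ as a set. For symmetric $J$,
\begin{equation}\label{dB}
\int_{2\pi>\theta_1>\dots>\theta_p>0}\det[e^{iJ_l\theta_j}]\,d\theta=\gamma_p\prod_{s\in J,\,s>0}\frac1s,
\end{equation}
with $\gamma_p$ depending only on $p$. Indeed, for $p$ even de Bruijn's formula \cite{dB55} writes the left side, up to a sign depending on $p$, as the Pfaffian with entries
$$
\int_0^{2\pi}\!\!\int_0^{2\pi}\sgn(\theta-\theta')\,e^{is\theta+is'\theta'}\,d\theta\,d\theta'=\frac{4\pi}{is'}\,\delta_{s+s',0},\qquad s,s'\in J\setminus\{0\}.
$$
The evaluation holds whether $s,s'$ are both nonzero integers or both halves of odd integers. For $p$ odd, $J$ consists of integers and has middle entry $0$. The Pfaffian is then bordered by $\int_0^{2\pi}e^{is\theta}d\theta=2\pi\delta_{s,0}$, and expansion along the border reduces to the even case. Skew orthogonality of monomials on the circle is also the basis of the calculation in \cite{FM11}.

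Now take $p=d$, with $J$ not necessarily symmetric. For a $d\times d$ matrix $W$ with nonzero eigenvalues $w_1,\dots,w_d$, set
$$
\chi_J(W)=\det[w_j^{J_l+(d-1)/2}]\big/\Delta(w).
$$
The exponents are integers, so this is the character of an irreducible rational representation $\pi_J$ of ${\rm GL}_d(\mathbb C)$. Its dual is $\pi_{-J}$. By (\ref{GN}) in dimension $d$ and Weyl's dimension formula, $\varphi_J(Y)=\chi_J(YY^\dagger)/\chi_J(I)$. When $d=0$ all these quantities are taken to be $1$.

We claim that for $Y\in{\rm GL}_d(\mathbb C)$
\begin{equation}\label{char}
\iint\chi_J\Big(UYV\,\overline{(UYV)}^{\,-1}\Big)\,dU\,dV\doteq
\begin{cases}\displaystyle\varphi_J(Y)\prod_{s\in J,\,s>0}\frac1s,&J\text{ symmetric},\\[3mm] 0,&\text{otherwise}.\end{cases}
\end{equation}
Let $Q=\int\pi_J(VV^{\top})\,dV$. The argument of $\chi_J$ is $UYVV^{\top}\bar Y^{-1}U^{\top}$, so the left side equals $\Tr\big(Q\pi_J(Y)Q\pi_J(\bar Y^{-1})\big)$. Invariance of Haar measure gives
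$$
\pi_J(g)\,Q=Q\,\pi_J((g^{\top})^{-1})
$$
for unitary $g$, and hence for all $g\in{\rm GL}_d(\mathbb C)$ by analytic continuation. So $Q$ intertwines $\pi_J$ with its dual. By Schur's lemma $Q=0$ unless $J$ is symmetric, and $Q^2$ is a scalar.

Taking $g=Y^\dagger$, the trace becomes $\Tr(Q^2\pi_J(YY^\dagger))$, which is a multiple of $\varphi_J(Y)$. Setting $Y=I$ identifies the multiple as the mean of $\chi_J$ in the circular orthogonal ensemble. On the ordered sector the eigenvalue density of that ensemble is proportional to $\Delta(w)\prod_je^{-i(d-1)\theta_j/2}$, where $w_j=e^{i\theta_j}$. Thus (\ref{char}) follows from (\ref{dB}).

\subsection{A signed count of real eigenvalues}
Give each set $\mathcal X$ of $k$ real eigenvalues the sign
$$
\sgn\mathcal X=\sgn\prod_{x\in\mathcal X}\prod_{x'\notin\mathcal X}(x-x'),
$$
where $x'$ runs over all the other eigenvalues. Conjugate pairs contribute positive factors. We have
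\begin{equation}\label{signs}
\sum_{\mathcal X}\sgn\mathcal X=\binom{\lfloor R/2\rfloor}m .
\end{equation}
To see this, group the ordered real eigenvalues into consecutive pairs, leaving out the last one if $R$ is odd. If $\mathcal X$ splits some pair, exchanging the members of the first such pair reverses the sign. The sets that remain are the unions of $m$ pairs, and each has sign $+1$. The purpose of the signs is to cancel an absolute value in a Jacobian. A related use of signs, for GinOE, is the spin variable method of \cite{TZ14}.

We now apply a partial generalised Schur decomposition, as in \cite{EKS94,FM11}. A simple real eigenvalue corresponds to a unique pair of real lines $\mathbb Ru,\mathbb Rv$ with $Zv\in\mathbb Cu$. Completing unit vectors $u,v$ to orthogonal matrices $O_1,O_2$ gives
$$
Z=O_1\begin{pmatrix}t&*\\0&Y\end{pmatrix}O_2^{\top},
$$
and the eigenvalue is $\re t/\im t$. If the two lines are varied by $du,dv\in\mathbb R^{N-1}$, the zero block changes by $t\,du-Y\,dv$. The other entries are free complex coordinates. The Jacobian is therefore
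$$
\bigg|\det\begin{pmatrix}(\re t)I&-\re Y\\ (\im t)I&-\im Y\end{pmatrix}\bigg|=|\det\im(\bar tY)| .
$$

Repeat this step $k$ times. Let $\mathcal F$ be the space of complex matrices $F$ whose first $k$ columns vanish below the diagonal. Denote the first $k$ diagonal entries by $t_1,\dots,t_k$, and the lower right $d\times d$ block by $Y$. Matrices with an ordered choice of $k$ real eigenvalues are parametrised by $Z=O_1FO_2^{\top}$, with Jacobian
$$
\prod_{j<l}|\im(t_j\bar t_l)|\ \prod_{j=1}^k|\det\im(\bar t_jY)| .
$$
Since $P(Z)=P(F)$, the integration over $O_1,O_2$ gives a constant.

By changing the signs of rows we may assume that $t_j=|t_j|e^{i\theta_j/2}$ with $0<\theta_j<2\pi$. The chosen eigenvalues are then $x_j=\cot(\theta_j/2)$, and each set $\mathcal X$ is counted once if we require $\theta_1>\dots>\theta_k$. Writing $Y=A'+iB'$,
$$
\det\im(\bar t_jY)=(\im t_j)^d\det B'\,\det(x_j-A'B'^{-1}).
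$$
As $\im t_j>0$ and $k$ is even, the product of these determinants has sign $\sgn\mathcal X$. So (\ref{signs}) gives
\begin{equation}\label{KR}
\mathcal B_m\doteq\int\prod_{j<l}\im(t_j\bar t_l)\prod_{j=1}^k\det\im(\bar t_jY)\,P(F)\,dF,
\end{equation}
where the integral is over the part of $\mathcal F$ with $2\pi>\theta_1>\dots>\theta_k>0$.

Let $z_j=e^{i\theta_j}$, and let $w_1,\dots,w_d$ be the eigenvalues of $W=Y\bar Y^{-1}$. We have
\begin{gather*}
\im(t_j\bar t_l)=\frac{|t_jt_l|}{2i}e^{-i(\theta_j+\theta_l)/2}(z_j-z_l),\qquad
\im(\bar t_jY)=\frac{|t_j|}{2i}e^{-i\theta_j/2}(W-z_j)\bar Y,
\end{gather*}
and $(\det\bar Y)^k=|\det Y|^k(\det W)^{-m}$. Up to a constant, the product in (\ref{KR}) is thus $|\det Y|^k\prod_j|t_j|^{N-1}$ times
\begin{multline}\label{Lap}
\prod_{j=1}^ke^{-i(N-1)\theta_j/2}\prod_{l=1}^dw_l^{-m}\ \frac{\Delta(z_1,\dots,z_k,w_1,\dots,w_d)}{\Delta(w)}\\
\doteq\sum_{\mathcal L}(-1)^{\sum_{l\in\mathcal L}l}\,\det[e^{i\rho_l\theta_j}]_{l\in\mathcal L,\,j\le k}\ \chi_J(W).
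\end{multline}
This is the Laplace expansion of the Vandermonde determinant. The sum is over $k$-element subsets $\mathcal L$ of $\{1,\dots,N\}$, and $J=(\rho_l)_{l\notin\mathcal L}$.

The measure $P(F)\,dF$ on $\mathcal F$ is unchanged when one of the first $k$ rows is multiplied by a phase. It is also unchanged under unitary transformations of the last $d$ rows and of the last $d$ columns. So under this measure the $\theta_j$ are uniform, and are independent of each other and of $(|t_1|,\dots,|t_k|,Y)$. Moreover we may average over $Y\mapsto UYV$.

By (\ref{char}), only symmetric $J$ survive. For these, $\{\rho_l\}_{l\in\mathcal L}=T\cup(-T)$ with $T\subset S$ and $|T|=m$. The sign in (\ref{Lap}) is then the constant $(-1)^{m(N+1)}$. The integral over $\theta$ gives $\prod_{s\in T}s^{-1}$ by (\ref{dB}), while (\ref{char}) gives $\prod_{s\in S\setminus T}s^{-1}$. The product of these two factors does not depend on $T$. Hence
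\begin{equation}\label{last}
\mathcal B_m\doteq\sum_{|T|=m}\int_{\mathcal F}\prod_{j=1}^k|t_j|^{N-1}\,|\det Y|^k\,\varphi_J(Y)\,P(F)\,dF .
\end{equation}

It remains to identify these integrals. If $H$ is invariant under left multiplication by unitary matrices, polar coordinates in the first $k$ columns give
$$
\int H(Z)\,dZ\doteq\int_{\mathcal F}H(F)\prod_{j=1}^k|t_j|^{2(N-j)}\,dF .
$$
Take $H=P\prod_jr_j^{2(s_j-\rho_j)}$ with $s=(0,\dots,0,J)$, which is a permutation of $\rho^T$. By (\ref{GN}) the left side is $\langle\varphi_{\rho^T}(Z)\rangle$. On the right side $r_j(F)=|t_j|$ for $j\le k$, and its total exponent is $2(N-j)-2\rho_j=N-1$. Also $r_{k+l}(F)=r_l(Y)$, with exponent
$$
2(J_l-\rho_{k+l})=k+2\Big(J_l-\frac{d+1}2+l\Big).
$$
Averaging over $Y\mapsto YV$ and using (\ref{GN}) in dimension $d$ turns the product of these last factors into $|\det Y|^k\varphi_J(Y)$. So the right side is the integral in (\ref{last}). This proves (\ref{Bm}) up to a constant, as required. \hfill$\square$

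\subsection{Gaussian factors and a Bernoulli representation}\label{S4.4}
For a complex Ginibre matrix the $r_j^2$ are independent gamma variables, with shape parameters $N-j+1=a+\rho_j$ and a common scale. The entries of $\rho^T-\rho$ sum to zero, so the scale drops out of (\ref{GN}), and
$$
\langle\varphi_{\rho^T}(Z)\rangle=\prod_{j=1}^N\frac{\Gamma(a+\rho^T_j)}{\Gamma(a+\rho_j)}=\prod_{s\in T}e^{-f(s)}.
$$
Thus (\ref{P2a}) reduces to (\ref{prod}).

\begin{remark}
By (\ref{GN}) and the QR decomposition, $\langle\varphi_{\rho^T}\rangle$ is multiplicative over independent isotropic factors. It is unchanged by $Z\mapsto Z^{-1}$, because $-\rho^T$ is a permutation of $\rho^T$. So if $Z$ is a product of $b$ independent complex Ginibre matrices or their inverses, (\ref{prod}) holds with $f$ replaced by $bf$. For fixed $b$ the proof of Proposition \ref{P4} then applies with $P_{N,M}$ and $W_\kappa$ raised to the power $b$. In particular
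$$
\pr_{N,M}=\frac{P_{N,M}^{\,b}}{(q^b;q^b)_\infty}\big(1+{\rm O}(N^{-2})\big),\qquad\delta N\le M\le N,
$$
and the large deviation rate is $bE_\alpha$.
\end{remark}

Now let $\lambda$ be deterministic. Let $\varpi$ be the law of the diagonal $(y_1,\dots,y_N)$ of $U\diag(\lambda)U^\dagger$, so that $\mathcal I(s,\lambda)=\int e^{s\cdot y}\,d\varpi$. Put $u_j=y_j-y_{N+1-j}$ for $j\le n$. Since $\varpi$ is invariant under permutations, the law of $(u_1,\dots,u_n)$ is invariant under permutations and sign changes. Hence
\begin{equation}\label{Icosh}
\mathcal I(\rho^T,\lambda)=\int\prod_{j\le n:\ \rho_j\notin T}\cosh(\rho_ju_j)\,d\varpi ,
\end{equation}
and (\ref{P2a}) takes the form
\begin{equation}\label{pos}
\langle\xi^R\rangle=\frac{\xi^\epsilon}{\mathcal I(\rho,\lambda)}\int\prod_{j=1}^n\big(\xi^2+\cosh(\rho_ju_j)-1\big)\,d\varpi .
\end{equation}
Here each coefficient in $\xi$ is a sum of non-negative terms.

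\begin{remark}
Comparing Laplace transforms in (\ref{sph}) and (\ref{GN}) shows that $(\log r_j^2)_{j\le N}$ has law $e^{\rho\cdot y}d\varpi/\mathcal I(\rho,\lambda)$. Against functions even in each $u_j$, the factor $e^{\rho\cdot y}$ may be replaced by $\prod_j\cosh(\rho_ju_j)$. So (\ref{pos}) gives, for every isotropic $Z$,
$$
\langle\xi^R\rangle=\xi^\epsilon\bigg\langle\prod_{j=1}^n\bigg(1+\frac{\xi^2-1}{\cosh\big((N+1-2j)\log(r_j/r_{N+1-j})\big)}\bigg)\bigg\rangle .
$$
The law of $(R-\epsilon)/2$ is thus always a mixture of laws of Bernoulli sums, with parameters given by the QR decomposition of $Z$.
\end{remark}

\section{Large deviations for isotropic pencils and proof of Proposition \ref{P3}}\label{S5}
\subsection{Reduction to one spherical function}
Let $\rho^{[M]}$ be the vector $\rho$ with its $M$ central entries replaced by $0$.

\begin{prop}\label{P6}
Let $Z$ be isotropic with deterministic singular values, and put $\omega=\max_j\lambda_j-\min_j\lambda_j$. For all $N\ge2$ and all $0\le M\le N$ with $N-M$ even,
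\begin{equation}\label{P6a}
\Big(\frac{\omega}{10(1+\omega)N^4}\Big)^N\varphi_{\rho^{[M]}}(Z)\le\pr_{N,M}\le2^{N/2}\,\varphi_{\rho^{[M]}}(Z).
\end{equation}
\end{prop}

\begin{proof}
By (\ref{pos}), $\mathcal I(\rho,\lambda)\pr_{N,M}$ is the sum of $\int\prod_{j}(\cosh(\rho_ju_j)-1)\,d\varpi$ over all choices of $K$ indices $j$ from $\{1,\dots,n\}$. The $u_j$ are exchangeable, and $\cosh(su)$ is non-decreasing in $s>0$. So the largest term is
$$
D=\int\prod_{j=1}^K(\cosh(\rho_ju_j)-1)\,d\varpi,
$$
and $D\le\mathcal I(\rho,\lambda)\pr_{N,M}\le2^nD$. By (\ref{Icosh}) we have $D\le\mathcal I(\rho^{[M]},\lambda)$, which gives the upper bound.

For the lower bound we may assume by continuity that $\lambda_1>\dots>\lambda_N$. The eigenvalues of the leading principal submatrices of $U\diag(\lambda)U^\dagger$ are then uniformly distributed on the Gelfand--Tsetlin polytope $\mathcal P$ \cite{Ba01}. This is a convex set of dimension $N(N-1)/2$. Each $y_j$ is a difference of two traces, and so is an affine function on $\mathcal P$.

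Let $\bar\lambda$ be the mean of the $\lambda_j$, and put $\eta=\omega/N^2$. For $1\le p<N$,
$$
\sum_{j\le p}(\lambda_j-\bar\lambda)=\frac1N\sum_{j\le p<l}(\lambda_j-\lambda_l)\ge\frac\omega N .
$$
Hence $\lambda$ majorises the vector with entries $\bar\lambda+\frac\eta2\sgn\rho_j$. By the Schur--Horn theorem, there is a point $x_0\in\mathcal P$ at which every $u_j$ equals $\eta$.

Let $\mathcal P_+$ be the part of $\mathcal P$ on which $u_1,\dots,u_K\ge0$. Put $\Phi=\sum_{j\le K}\rho_ju_j$, and let $dx$ be normalised Lebesgue measure on $\mathcal P$. We use the sign symmetry of the $u_j$, the identity $\cosh t-1=\frac12e^t(1-e^{-t})^2$, and (\ref{Icosh}). These give
$$
D=\int_{\mathcal P_+}e^{\Phi}\prod_{j=1}^K(1-e^{-\rho_ju_j})^2\,dx,\qquad\mathcal I(\rho^{[M]},\lambda)\le2^K\int_{\mathcal P_+}e^\Phi\,dx .
$$
Put $\delta=1/(N^2(1+\omega))$. The map $x\mapsto(1-\delta)x+\delta x_0$ sends $\mathcal P_+$ into itself, and has Jacobian at least $1/2$. It lowers $\Phi$ by at most $1/8$, since $0\le\Phi\le\omega N^2/8$ on $\mathcal P_+$. On its image $\rho_ju_j\ge\delta\eta/2$, so $1-e^{-\rho_ju_j}\ge\delta\eta/4$, for $j\le K$. Restricting the integral for $D$ to this image gives
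$$
D\ge\tfrac12e^{-1/8}(\delta\eta/4)^{2K}\,2^{-K}\,\mathcal I(\rho^{[M]},\lambda)\ge(\delta\eta/10)^N\,\mathcal I(\rho^{[M]},\lambda),
$$
where we used $2K\le N$ and $N\ge2$.
\end{proof}

Under the assumptions of Proposition \ref{P3}, $\omega$ is bounded away from zero for large $N$. So (\ref{P6a}) gives, uniformly in $M$,
$$
\log\pr_{N,M}=\log\mathcal I(\rho^{[M]},\lambda)-\log\mathcal I(\rho,\lambda)+{\rm O}(N\log N).
$$
The empirical measures of $\rho^{[M]}/N$ and $\rho/N$ converge to $\sigma_\alpha$ and $\sigma_0$. The theorem of \cite{GZ02} quoted in the Introduction now gives (\ref{P3a}).

\subsection{Cubic order of the rate}
Below, $c$ and $C$ denote positive constants depending only on $\nu$ and $\Lambda$, and $N$ is large. Put $y_j=\log r_j(Z)^2$, so that $|y_j|\le\Lambda$. Define
$$
X=(\rho-\rho^{[M]})\cdot y,\qquad \Sigma=\frac{|\rho-\rho^{[M]}|^2}N=\frac{M^3-M}{12N},\qquad\Theta(t)=\langle e^{-tX}\rangle .
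$$
By (\ref{GN}), $\Theta(t)=\varphi_{\rho-t(\rho-\rho^{[M]})}(Z)$. The remaining assertion of Proposition \ref{P3} will follow from
\begin{equation}\label{cubic}
-C\Sigma\le\log\Theta(1)\le-c\,\Sigma .
\end{equation}
The function $\Theta$ is convex, and $\Theta(t)=\Theta(2-t)$ by the symmetry of $\varphi_s$ in $s$. So $\Theta(2)=1$, and $\Theta$ has its minimum at $t=1$.

The vector $y$ depends only on $V$. If $Z=Q\mathsf R$ is the QR decomposition, then $d\log r_j=\re(Q^\dagger\,dZ\,\mathsf R^{-1})_{jj}$. Hence $|dy|\le2e^{\Lambda}\|dV\|_{\rm HS}$, and $X$ is a Lipschitz function of $V$ with constant $C\sqrt{N\Sigma}$. The logarithmic Sobolev inequality for $U(N)$ \cite{MM13} implies that a function $X$ with Hilbert--Schmidt Lipschitz constant $\ell$ satisfies $\log\langle e^{t(X-\langle X\rangle)}\rangle\le C_0t^2\ell^2/N$, with $C_0$ absolute. Together with Jensen's inequality this gives
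\begin{equation}\label{conc}
-t\langle X\rangle\le\log\Theta(t)\le-t\langle X\rangle+Ct^2\Sigma .
\end{equation}
The upper bound at $t=2$ shows that $\langle X\rangle\le2C\Sigma$. The lower bound at $t=1$ is then the first inequality in (\ref{cubic}).

For the second inequality it is enough to show that $\langle X\rangle\ge c\,\Sigma$. We can then use $\Theta(1)\le\Theta(t)$ and (\ref{conc}) with a small fixed $t>0$. Now $X$ is the sum of $\rho_j(y_j-y_{N+1-j})$ over $0<\rho_j<M/2$, and $y_j-y_{N+1-j}$ is a sum of $2\rho_j$ consecutive differences. So it suffices to prove that
\begin{equation}\label{gap}
\langle y_j-y_{j+1}\rangle\ge c/N,\qquad1\le j<N .
\end{equation}

Put $u=y_j-y_{j+1}$. By (\ref{GN}), $\langle e^{-u}\rangle$ is the spherical function at $\rho$ with entries $j$ and $j+1$ exchanged, and so equals $1$. Since $u$ is bounded,
$$
\langle u\rangle=\langle e^{-u}-1+u\rangle\ge c\langle u^2\rangle .
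$$
Project columns $j,\dots,N$ of $Z$ on the orthogonal complement of the earlier columns, and let $H$ be the Gram matrix of the projections. Then $H_{11}=r_j^2$, and $H^{-1}$ is the lower right block of $(Z^\dagger Z)^{-1}$. In particular the spectrum of $H$ lies in $[e^{-\Lambda},e^\Lambda]$, and its law is invariant under unitary conjugation. Exchanging columns $j$ and $j+1$ preserves the law of $Z$ and the sum $y_j+y_{j+1}$, and so changes $u$ by $2\log(H_{22}/H_{11})$. Therefore
$$
\langle u^2\rangle\ge\langle\log^2(H_{11}/H_{22})\rangle\ge c\langle(H_{11}-H_{22})^2\rangle .
$$

Consider any $p\times p$ Hermitian matrix whose law is invariant under unitary conjugation, with eigenvalues $\eta_1,\dots,\eta_p$. The mean square difference of two of its diagonal entries is
$$
\frac2{p(p^2-1)}\Big\langle\sum_{l<l'}(\eta_l-\eta_{l'})^2\Big\rangle .
$$
We apply this to $H$ and $H^{-1}$, whose eigenvalue differences are comparable, and then to $(Z^\dagger Z)^{-1}$. The result is
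\begin{multline*}
\langle(H_{11}-H_{22})^2\rangle\ge c\big\langle\big((H^{-1})_{11}-(H^{-1})_{22}\big)^2\big\rangle\\
=\frac{2c}{N(N^2-1)}\sum_{l<l'}(e^{-\lambda_l}-e^{-\lambda_{l'}})^2 .
\end{multline*}
Since $\nu$ is not a point mass, the last sum is at least $cN^2$. This proves (\ref{gap}), and with it (\ref{cubic}) and Proposition \ref{P3}. \hfill$\square$

\end{document}
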